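\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\last}{\mathit{last}}
\newcommand{\word}{\mathtt{word}}
\newcommand{\Indx}{\mathsf{Indx}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Kup}{K^{\uparrow}}
\newcommand{\Kbar}{\overline{K^{\uparrow}}}

\title{Compositions as Nonblocking Supervisors:\\
A Short Proof of a Reduction to Supervisory Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Felli, Yadav and
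Sardina that reduces behavior composition to supervisory control. As in their
work, the target is deterministic, and the available behaviors are fully
observable and may be nondeterministic. The theorem says that a composition
exists exactly when the marked language of a certain plant has a nonempty
supremal controllable sublanguage. The compositions are then the controllers
that, on the histories they can produce, obey a nonblocking supervisor for that
sublanguage. Our proof regards a controller as a supervisor in its own right.
This supervisor is nonblocking precisely when the controller is a composition,
and the theorem follows from maximality.
\end{abstract}

\section{Introduction}

In this paper, we revisit the correspondence found by Felli, Yadav and
Sardina~\cite{FYS} between \emph{behavior composition}~\cite{DS,DPS} and
\emph{supervisory control} of discrete event systems (DES)~\cite{RW,WR}. Our
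purpose is to derive it directly from the definitions.

In behavior composition, a user issues requests according to a deterministic
\emph{target}, and a \emph{controller} hands each request to one of several
nondeterministic devices, whose states it observes. The controller is a
\emph{composition} if the chosen device can always serve the request. In
supervisory control, a \emph{plant} generates events and a \emph{supervisor}
may disable some of them. The supervisor is \emph{nonblocking} if every run it
permits can be continued, under supervision, to a marked state.

The main result of~\cite{FYS} (Theorems~4 and~5; all numbering refers to the
arXiv version) turns a composition problem into a plant. It shows that the
compositions are the controllers induced by a nonblocking supervisor for
$\Kup$, the supremal controllable sublanguage of the plant's marked language.
We offer the following:
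\begin{itemize}
\item A direct proof of that result (Theorems~\ref{th:sound}
and~\ref{th:complete}), for the same plant and the same class of problems. It
rests on one observation: a controller is itself a supervisor, and it is a
composition iff it is nonblocking (Lemma~\ref{lem:key}).
\item A proof, in a few further lines, that the controller generator read off
from $\Kup$ yields exactly the compositions (Theorem~\ref{th:cg}).
\end{itemize}

There are two reasons to want a new proof. The first is simplicity. The
argument in~\cite{FYS} supposes that a word is missing from $\Kup$ and examines
four possible causes, the last of which involves the later behavior of the
plant. We never have to ask why a word is missing. The runs of any controller
form a controllable language, so a composition supplies its own witness for
membership in $\Kup$.

The second reason is precision. The lemma on which the original proof rests
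fails, as stated, in one direction, and Lemma~\ref{lem:key} replaces it. Also,
a controller must be compared with a supervisor only on the histories that the
controller can produce. The completeness proof in~\cite{FYS} does this, and so
do we, but the definition there mentions all histories, and under that wording
completeness is false. Example~\ref{ex:fail} establishes both points.

\section{Preliminaries}

We fix notation for the two problems, and prove the one classical fact that we
need.

\subsection{Behavior Composition}

A \emph{behavior} $\tup{B,A,b_0,\delta}$ has a finite set of states $B$, a
finite set of actions $A$, an initial state $b_0$, and a possibly empty set of
successors $\delta(b,a)\subseteq B$ for each state and action. A \emph{system}
$\Sys=\tup{\B_1,\dots,\B_n}$ consists of $n\ge1$ behaviors
$\B_i=\tup{B_i,A,b_{0i},\delta_i}$. Put $\Indx=\{1,\dots,n\}$. The
\emph{target} $\T=\tup{T,A_t,t_0,\delta_t}$, with $A_t\subseteq A$, is a
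deterministic behavior, so we treat $\delta_t$ as a partial function.

A system state is a tuple $\vec b\in B_1\times\dots\times B_n$, initially
$\vec b_0=\tup{b_{01},\dots,b_{0n}}$. Let $\vec b[j{:=}s]$ be $\vec b$ with its
$j$-th entry $b_j$ replaced by $s$. The system has a step
$\vec b\xrightarrow{a,j}\vec b[j{:=}s]$ for each $s\in\delta_j(b_j,a)$, and we
call $s$ the \emph{outcome} of the step. A \emph{history} is a sequence of
$\ell\ge0$ steps
\[
h=\vec b_0\xrightarrow{a_1,j_1}\vec b_1\xrightarrow{a_2,j_2}\cdots
\xrightarrow{a_\ell,j_\ell}\vec b_\ell ,
\]
and $\last(h)=\vec b_\ell$. It is \emph{legal} if $a_1\cdots a_\ell$ labels a
path of $\T$ from $t_0$. In that case $t(h)$ is the end of the path, and a
request $a$ is \emph{legal after} $h$ if $\delta_t(t(h),a)$ is defined.

A \emph{controller} $P$ assigns an index $P(h,a)\in\Indx$ to each history $h$
and each $a\in A_t$. A \emph{$P$-history} is a legal history in which every
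$j_k$ is the index that $P$ assigns to the first $k-1$ steps and $a_k$.

\begin{definition}[\cite{DS,DPS}]\label{def:comp}
A controller $P$ is a \emph{composition} for $\T$ in $\Sys$ if, for every
$P$-history $h$ and every request $a$ legal after $h$, behavior $\B_{P(h,a)}$
can perform $a$ from its state in $\last(h)$.
\end{definition}

This is Definition~1 of~\cite{FYS} with the quantifier over target traces
absorbed: the $P$-histories are the histories called $(P,\tau)$-induced there,
as $\tau$ ranges over the traces of $\T$.

\begin{example}\label{ex:small}
Let $\T$ have one state, with a loop labeled $x$. Let $\B_1,\B_2,\B_3$ have one
state each, named $s_1,s_2,s_3$. The first two have an $x$-loop and the third
has no transition. A controller is a composition iff it avoids index $3$ on its
own histories.
\end{example}

\subsection{Supervisory Control}

Write $\epsilon$ for the empty word and $\overline M$ for the set of prefixes
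of the words of a language $M$. A \emph{plant}
$\G=\tup{\Sigma,G,g_0,\gamma,G_m}$ is a deterministic automaton with a partial
transition function $\gamma$ and a set $G_m$ of \emph{marked} states. Its
events are split into \emph{controllable} ones, $\Sigma_c$, and
\emph{uncontrollable} ones, $\Sigma_u$. The words that can be read from $g_0$
form $L(\G)$, and those that end in $G_m$ form the marked language $L_m(\G)$.

A language $M\subseteq L(\G)$ is \emph{controllable} if
\[
\overline M\,\Sigma_u\cap L(\G)\subseteq\overline M .
\]
This condition depends only on $\overline M$, and is preserved by arbitrary
unions. Throughout, the specification is $K=L_m(\G)$. Its \emph{supremal
controllable sublanguage} $\Kup$ is the union of its controllable subsets, and
is thus controllable.

A \emph{supervisor} $V$ assigns to each $w\in L(\G)$ a set
$V(w)\supseteq\Sigma_u$ of \emph{enabled} events. The language $L(V/\G)$
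consists of the words $\sigma_1\cdots\sigma_m\in L(\G)$ with
$\sigma_k\in V(\sigma_1\cdots\sigma_{k-1})$ for all $k$. It contains
$\epsilon$, is prefix-closed, and is controllable. We put
$L_m(V/\G)=L(V/\G)\cap K$, and call $V$ \emph{nonblocking} if
$L(V/\G)=\overline{L_m(V/\G)}$.

\begin{theorem}[\cite{RW,WR}]\label{th:rw}
Let $\G$ be a plant and $K=L_m(\G)$.
\begin{enumerate}
\item[(a)] Every nonblocking supervisor $V$ satisfies
$L_m(V/\G)\subseteq\Kup$, and hence $L(V/\G)\subseteq\Kbar$.
\item[(b)] If $\Kup\ne\emptyset$, then some nonblocking supervisor $V$
satisfies $L_m(V/\G)=\Kup$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The subset $L_m(V/\G)$ of $K$ is controllable, because its prefix-closure
is $L(V/\G)$.

(b) Put $V(w)=\Sigma_u\cup\{\sigma\mid w\sigma\in\Kbar\}$. Since $\Kup$ is
nonempty and controllable, induction on length gives $L(V/\G)=\Kbar$. So
$L_m(V/\G)\supseteq\Kup$, which makes $V$ nonblocking, and (a) gives the
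reverse inclusion.
\end{proof}

\section{Compositions as Supervisors}

We now recall the plant of~\cite{FYS} and prove the correspondence. Let
$\Succ=B_1\cup\dots\cup B_n$. After renaming, $A_t$, $\Indx$ and $\Succ$ are
pairwise disjoint.

\begin{definition}[\cite{FYS}]
The \emph{composition plant} $\G$ of $\Sys$ and $\T$ has events
$\Sigma_c=\Indx$ and $\Sigma_u=A_t\cup\Succ$. Its states are the tuples
$\tup{t,\vec b,r,i}$ of a target state, a system state, a pending request
$r\in A_t\cup\{e\}$, and a pending delegation $i\in\Indx\cup\{0\}$, where $e$
and $0$ mean ``none.'' The initial state is $\tup{t_0,\vec b_0,e,0}$, and the
marked states are those of the form $\tup{t,\vec b,e,0}$. For $a\in A_t$ and
$j\in\Indx$, the transitions are
\begin{align*}
\tup{t,\vec b,e,0}&\xrightarrow{a}\tup{t',\vec b,a,0}
  &&\text{if }t'=\delta_t(t,a),\\
\tup{t,\vec b,a,0}&\xrightarrow{j}\tup{t,\vec b,a,j},\\
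\tup{t,\vec b,a,j}&\xrightarrow{s}\tup{t,\vec b[j{:=}s],e,0}
  &&\text{if }s\in\delta_j(b_j,a).
\end{align*}
\end{definition}

The plant thus runs in rounds of three events: request, delegation, outcome.
One round is one step of a legal history. The map $\word$, which lists the
request, index and outcome of each step in turn, is therefore a bijection from
the legal histories onto $K$. From now on we write $h$ for $\word(h)$. Every
word of $L(\G)$ has one of the following forms, where $h$ is a legal history
and $\vec b=\last(h)$:
\begin{center}
\begin{tabular}{l|l|l}
\textsf{Word} & \textsf{Marked} & \textsf{Events that can follow}\\ \hline
$h$ & yes & the requests $a$ legal after $h$\\
$ha$ & no & all indexes $j$ (controllable)\\
$haj$ & no & the outcomes $s\in\delta_j(b_j,a)$
\end{tabular}
\end{center}

A supervisor can restrict the plant only in the middle row, which is where a
controller makes its choice. So a controller $P$ defines a supervisor $V_P$ by
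\[
V_P(ha)=\Sigma_u\cup\{P(h,a)\},
\]
with $V_P(w)=\Sigma_u$ on words of the other two forms. Write
$L_P=L(V_P/\G)$. This language consists of the words
\begin{equation}\label{eq:LP}
h,\qquad ha,\qquad ha\,P(h,a),
\end{equation}
where $h$ is a $P$-history and $a$ is legal after $h$. Note that $L_P$ contains
the delegations of $P$ even when they cannot be carried out.

\begin{lemma}\label{lem:key}
For a controller $P$, the following are equivalent:
\begin{enumerate}
\item[(i)] $P$ is a composition for $\T$ in $\Sys$;
\item[(ii)] $V_P$ is nonblocking;
\item[(iii)] $L_P\subseteq\Kbar$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i)$\Rightarrow$(ii). By~\eqref{eq:LP}, an unmarked word of $L_P$ is a prefix
of some $haj\in L_P$, with $j=P(h,a)$. As $P$ is a composition, some outcome
$s$ can follow. Outcomes are uncontrollable, so $hajs$ is a marked word of
$L_P$.

(ii)$\Rightarrow$(iii). This is Theorem~\ref{th:rw}(a).

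(iii)$\Rightarrow$(i). Let $h$ be a $P$-history, $a$ a request legal after $h$,
and $j=P(h,a)$. The word $haj\in L_P$ is unmarked, but by (iii) it is a prefix
of a marked word. So some outcome can follow it, that is, $\B_j$ can perform
$a$ from its state in $\last(h)$.
\end{proof}

To state the main result, we need to say when a controller obeys a supervisor.

\begin{definition}\label{def:induced}
A controller $P$ is \emph{induced by} a supervisor $V$ if $P(h,a)\in V(ha)$ for
every $P$-history $h$ and every request $a$ legal after $h$.
\end{definition}

These delegations are the only events in the words~\eqref{eq:LP} that $V$ could
disable. Hence
\begin{equation}\label{eq:induced}
P\text{ is induced by }V\iff L_P\subseteq L(V/\G).
\end{equation}

\begin{theorem}[Soundness]\label{th:sound}
A composition for $\T$ in $\Sys$ exists iff $\G$ has a nonblocking supervisor
$V$ with $L_m(V/\G)=\Kup\ne\emptyset$. Moreover, every nonblocking supervisor
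of $\G$ induces a controller, and every controller it induces is a composition.
\end{theorem}

\begin{proof}
If $P$ is a composition, then $\epsilon\in L_P\subseteq\Kbar$ by
Lemma~\ref{lem:key}. So $\Kup\ne\emptyset$, and Theorem~\ref{th:rw}(b) provides
$V$. The converse follows from the second assertion, which we now prove.

Let $V$ be nonblocking. If $V$ induces $P$, then
$L_P\subseteq L(V/\G)\subseteq\Kbar$ by~\eqref{eq:induced} and
Theorem~\ref{th:rw}(a), so $P$ is a composition by Lemma~\ref{lem:key}. To find
such a $P$, note that each word $ha\in L(V/\G)$ is unmarked, so $V$ enables
some index after it. Let $P(h,a)$ be any such index, and let $P$ be arbitrary
elsewhere. Then $V_P(w)\subseteq V(w)$ for all $w\in L(V/\G)$, so
$L_P\subseteq L(V/\G)$ by induction on length.
\end{proof}

\begin{theorem}[Completeness]\label{th:complete}
If $V$ is a nonblocking supervisor of $\G$ with $L_m(V/\G)=\Kup$, then $V$
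induces every composition for $\T$ in $\Sys$.
\end{theorem}

\begin{proof}
For a composition $P$, Lemma~\ref{lem:key} gives $L_P\subseteq\Kbar=L(V/\G)$.
Now apply~\eqref{eq:induced}.
\end{proof}

This completes the proof of the main result. The next example explains the two
places where our formulation departs from the wording of~\cite{FYS}.

\begin{example}\label{ex:fail}
In Example~\ref{ex:small}, we have $K=\{x1s_1,\,x2s_2\}^*$. The only words of
$L(\G)$ outside $\overline K$ are the words $hx3$, which end in a controllable
event. Hence $\Kup=K$.

Lemma~1 of~\cite{FYS} asserts that $P$ is a composition iff every $P$-history
lies in $\Kup$. But the controller that always chooses $3$ is not a
composition, although its only history is $\epsilon\in\Kup$. Condition (iii) of
Lemma~\ref{lem:key} avoids the problem by including unfinished rounds: here
$x3\in L_P\setminus\Kbar$.

Next, the definition of an induced controller in~\cite{FYS} asks for
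$P(h,a)\in V(ha)$ at \emph{all} histories. Let $P$ choose $3$ on the histories
in which $\B_2$ has moved, and $1$ on all others. It never uses $\B_2$, so it
is a composition. For $h=x2s_2$, however, every $V$ as in
Theorem~\ref{th:complete} permits $hx$ and must then disable $P(h,x)=3$. So
completeness fails under the all-histories wording. It is
Definition~\ref{def:induced} that is used in the proof of Theorem~5
of~\cite{FYS}. Soundness under the all-histories wording is a special case of
Theorem~\ref{th:sound}.
\end{example}

\subsection{Recovering the Controller Generator}

A \emph{controller generator}~\cite{DPS} describes all compositions by a finite
table indexed by states instead of histories. We give the one constructed
in~\cite{FYS}, in terms of the language $\Kbar$ rather than an automaton for
it. For a legal history $h$, let $[h]=\tup{t(h),\last(h)}$. Define
\begin{align*}
Q&=\{[h]\mid h\in K\cap\Kbar\},\\
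\omega(q,a)&=\{j\mid haj\in\Kbar\text{ for some $h$ with }[h]=q\}.
\end{align*}
A controller $P$ is \emph{generated by} $\omega$ if $P(h,a)\in\omega([h],a)$
for every $P$-history $h$ and every request $a$ legal after $h$.

\begin{theorem}\label{th:cg}
A controller is a composition for $\T$ in $\Sys$ iff it is generated by
$\omega$. If a composition exists, then $\omega$ never gets stuck:
$\tup{t_0,\vec b_0}\in Q$, and for each $q=\tup{t,\vec b}\in Q$ with
$\delta_t(t,a)$ defined, $\omega(q,a)$ is nonempty and delegating $a$ to any of
its members leads only to states in $Q$.
\end{theorem}

\begin{proof}
Let $h$ be a $P$-history, $a$ a request legal after $h$, and $j=P(h,a)$. If $P$
is a composition, then $haj\in\Kbar$ by Lemma~\ref{lem:key}, so
$j\in\omega([h],a)$. Conversely, if $j\in\omega([h],a)$, then $h'aj\in\Kbar$
for some $h'$ with $[h']=[h]$. Some outcome can follow this unmarked word, so
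$\B_j$ can perform $a$ from its state in $\last(h')=\last(h)$.

If a composition exists, then $\epsilon\in\Kbar$, so the initial pair is in
$Q$. Let $q=[h]$ with $h\in K\cap\Kbar$, and let $a$ be legal after $h$.
Controllability gives $ha\in\Kbar$. This word is unmarked, so $haj\in\Kbar$ for
some $j$, and $\omega(q,a)\ne\emptyset$. Finally, whenever $h'aj\in\Kbar$,
controllability gives $h'ajs\in K\cap\Kbar$ for every outcome $s$, so
$[h'ajs]\in Q$.
\end{proof}

\section{Conclusions}

The plant, the encoding of histories as words, and the correspondence itself
are due to Felli, Yadav and Sardina~\cite{FYS}. What we have added is a short
route to their theorem. The complexity bound in their paper, and its treatment
of targets that are only partly realizable, are outside our scope.

On the composition side, the problem was solved by reduction to PDL
satisfiability in~\cite{DS}, and by computing a greatest
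\textsc{nd}-simulation in~\cite{DPS}. The second part of Theorem~\ref{th:cg}
shows that $Q$ is such a simulation, but the main proof uses neither
simulations nor fixpoint iteration. Barati and St-Denis~\cite{BS} also relate
behavior composition to supervisory control, and Basile, ter Beek and
Pugliese~\cite{BBP} adapt supervisor synthesis to the orchestration of service
contracts.

On the control side, Theorem~\ref{th:rw} is a special case of the theory of
Ramadge and Wonham~\cite{RW,WR}. Taking nonblockingness as the only
requirement, and comparing supervisors by their languages, is also the view
adopted by Ehlers et al.~\cite{ELTV} in relating supervisory control to
reactive synthesis. The closest antecedent of $V_P$ is the notion of a
\emph{director}, a supervisor that enables at most one controllable event at a
time. Huang and Kumar~\cite{HK} show that a safe nonblocking director exists
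iff a safe nonblocking supervisor does. In their terms, Lemma~\ref{lem:key}
says that a controller is a composition iff its director is nonblocking. We do
not need their theorem. In a general plant, a careless choice among enabled
events can trap the run in an unmarked cycle. In the composition plant every
third event reaches a marked state, so any choice works.

\end{document}
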